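# Minimal order of positive Linear Fractional Representations with one uncertain parameter: the exponential cost of constant scalings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briat analyzes uncertain positive systems by writing them as positive interconnections and applying Integral Linear Constraints (ILCs). We study how many loop signals this requires when the nominal matrices are nonnegative and there is one parameter $\delta\in[0,1]$. For a scalar static gain that is positive on $[0,1]$, the least order at which constant scalings certify a given $L_1$-gain is determined exactly and is computed by linear programming. For the gain $(2\delta-1)^2+\varepsilon$, certifying any finite bound takes exactly $\lfloor\pi/(2\arctan\sqrt\varepsilon)\rfloor+1$ loop signals. For polynomials of degree $d$ with values in $[\varepsilon,1]$, the worst case is $\Theta(d^2/\sqrt\varepsilon)$. Without the requirement of constant scalings, $O(d\log(d/\varepsilon))$ signals suffice. Even then, the quadratic above needs at least $\frac14(\ln(1/\varepsilon))^{1/3}$.

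## I. Introduction

The $L_1$-gain of a linear positive system can be read from its static gain and computed by a linear program [1], [2]. Briat [1] extends this to uncertain systems. The system is written as a *Linear Fractional Representation* (LFR), and the uncertain block is described by an ILC with constant or polynomial scalings. The size of the resulting program depends on the *order* of the LFR, that is, on the number of loop signals.

Section V-A of [1] raises the question of constructing a *positive LFR*, with nonnegative loop signals and positive operators. It observes that the signals can always be made nonnegative. Making the nominal operator positive is a stronger requirement, which the last example of [1] does not meet. This stronger property is what allows a parameter to be replaced by a delay, or by any stable positive system with the same static gain. Positivity of the subsystems also underlies the exact results of [2]–[4].

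The problem resembles positive realization of transfer functions, where the minimal order may exceed the McMillan degree [5]–[7]. Positivity is required here on a parameter interval, however, and the closest results come from probability. Mossel and Peres [8] simulate a coin of bias $f(\delta)$, for rational $f$, by a finite automaton reading a coin of bias $\delta$, and they ask how small the automaton can be. Their construction uses Pólya's theorem, which requires blocks of at least $1/\varepsilon$ tosses for a quadratic proportional to $(2\delta-1)^2+\varepsilon$. Morina et al. [9] use a birth-death chain together with coupling from the past. The multivariate case is discussed in [10].

In this paper, the order needed by constant scalings is shown to equal the least degree in which the static gain is a ratio of polynomials with positive Bernstein coefficients (Theorem 1). This settles a real-weighted counterpart of the question in [8], whose automata are deterministic. It also gives the best accuracy that constant scalings can reach through the choice of a positive LFR.

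Positive LFRs that need not admit constant scalings can be exponentially smaller (Theorem 2). Their order is nevertheless not bounded in terms of the degree (Theorem 3). For this unrestricted class, the upper and lower bounds obtained are different powers of a logarithm.

**Outline:** Section II gives definitions and two classical tools. Section III treats constant scalings and Section IV unrestricted representations. Section V contains examples.

**Notations:** Inequalities are componentwise, $\mathbb 1$ is the vector of ones, $\rho(\cdot)$ is the spectral radius and $\bar\delta=1-\delta$. The Handelman cone $\mathcal H_m$ consists of the polynomials $\sum_{k=0}^m a_k\delta^k\bar\delta^{m-k}$ with all $a_k\ge0$. Its interior $\mathcal H_m^\circ$ is given by $a_k>0$. Note that $\mathcal H_m^\circ\mathcal H_{m'}^\circ\subset\mathcal H_{m+m'}^\circ$ and $\mathcal H^\circ_m\subset\mathcal H^\circ_{m+1}$. The *angle* of $\zeta\in\mathbb C\setminus[0,1]$ is
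$$\theta(\zeta)=\left|\operatorname{Arg}\frac{\zeta}{1-\zeta}\right|\in(0,\pi],$$
and $\theta(0)=\theta(1)=\pi$. The degree of a rational function $N/D$ in lowest terms is $\max(\deg N,\deg D)$. Zeros and poles are finite and counted with multiplicity.

## II. Preliminaries

Consider the interconnection
$$
\begin{aligned}
\dot x&=Ax+E_0w_0+E_1w_1,\\
z_0&=C_0x+F_{00}w_0+F_{01}w_1,\\
z_1&=C_1x+F_{10}w_0+F_{11}w_1,\\
w_0&=\Delta(\delta)z_0,\qquad \delta\in[0,1].
\end{aligned}\tag{1}
$$
The signals $w_1,z_1$ are scalar unless stated otherwise.

**Definition 1.** The interconnection (1) is a *positive LFR* if $A$ is Metzler, the other constant matrices are nonnegative, $\Delta$ is affine, and $\Delta(\delta)\ge0$ and $\rho(F_{00}\Delta(\delta))<1$ on $[0,1]$. Its *order* is the dimension of $z_0$.

The block $\Delta$ may be rectangular. If it must be square, the lower bounds below are unchanged and the upper bounds at most double, by padding $z_0$ with zeros.

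With constant scalings, the test of [1, Theorem 2] at level $\gamma$ asks for vectors $\lambda>0$, $\varphi_1$, $\varphi_2$ such that
$$
\begin{aligned}
\lambda^TA+\varphi_1^TC_0+C_1&<0,\\
\lambda^TE_0+\varphi_2^T+\varphi_1^TF_{00}+F_{10}&<0,\\
\lambda^TE_1+\varphi_1^TF_{01}+F_{11}&<\gamma,\\
\varphi_1^T+\varphi_2^T\Delta(\delta)&\ge0,\qquad\delta\in[0,1].
\end{aligned}\tag{2}
$$
Feasibility implies robust stability and an $L_1$-gain below $\gamma$.

**Definition 2.** A positive LFR of order $n$ of a rational function $f$ is an identity
$$f(\delta)=f_0+c(\delta)^T(I_n-M(\delta))^{-1}b,\tag{3}$$
where $f_0,b\ge0$ are constant, $M$ and $c$ are affine and nonnegative on $[0,1]$, and $\rho(M(\delta))<1$ on $[0,1]$. The least such $n$ is denoted by $\operatorname{ord}(f)$.

This is also the least order of a positive LFR of the system
$$\Sigma_f:\qquad \dot x=-x+f(\delta)w_1,\qquad z_1=x.$$
Indeed, the input coefficient of (1) has the form (3). Conversely, (3) yields a positive LFR of $\Sigma_f$ with $A=-1$, $C_1=1$, $E_1=f_0$, $F_{01}=b$ and
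$$\Delta=\begin{bmatrix}\bar\delta I_n\\ \delta I_n\end{bmatrix},\quad F_{00}=\begin{bmatrix}M(0)&M(1)\end{bmatrix},\quad E_0=\begin{bmatrix}c(0)^T&c(1)^T\end{bmatrix},\tag{4}$$
the other matrices being zero.

**Lemma 1.** Let $L$ be a square matrix with off-diagonal entries in $-\mathcal H_m$ and column sums in $\mathcal H_m$. Every principal minor of size $k$ lies in $\mathcal H_{km}$. It lies in $\mathcal H^\circ_{km}$ if the column sums lie in $\mathcal H_m^\circ$.

*Proof.* The hypotheses pass to principal submatrices. By the matrix-tree theorem [11], a determinant is a sum of products with one factor per column. The factor for column $j$ is either $-L_{ij}$ with $i\ne j$, or the $j$th column sum. The product of all the column sums is one of the terms. ∎

We combine this with the standard expansion
$$[\operatorname{adj}L]_{ji}=\sum_{i=i_1,\dots,i_\ell=j}\ \prod_{t<\ell}(-L_{i_{t+1}i_t})\ \det L(i_1,\dots,i_\ell).\tag{5}$$
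The sum is over paths with distinct vertices, and $L(i_1,\dots,i_\ell)$ is $L$ with these rows and columns deleted.

**Lemma 2 (Obrechkoff, see [12]).** A nonzero $P\in\mathcal H_m$ has at most $2m\alpha/\pi$ zeros outside $[0,1]$ with angle at most $\alpha$.

This is Obrechkoff's inequality for polynomials with nonnegative coefficients, applied in the variable $\delta/\bar\delta$. It is trivial for $\alpha\ge\pi/2$.

## III. Positive LFRs with constant scalings

### A. Characterization and computation of the minimal order

**Theorem 1.** Let $f=N/D$ be a rational function in lowest terms, of degree $d$, that is finite and positive on $[0,1]$. For $n\ge1$ and $\gamma>0$, the following statements are equivalent:

i) Some positive LFR (1) of order $n$, with any number of states, satisfies (2) and has static gain $f$.

ii) The system $\Sigma_f$ has a positive LFR of order $n$ satisfying (2).

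iii) There exist $P,P'\in\mathcal H_n^\circ$ such that $f=\gamma P/(P+P')$.

iv) There is a polynomial $R$ of degree at most $n-d$ such that $NR\in\mathcal H_n^\circ$ and $(\gamma D-N)R\in\mathcal H_n^\circ$.

*Proof.* Statement ii) implies i). Statements iii) and iv) are equivalent because $N$ and $D$ are coprime.

**Proof of i) ⇒ iii).** The second and fourth inequalities in (2) give $\varphi_1^T(I-F_{00}\Delta)\ge0$, hence $\varphi_1\ge0$. Adding a small positive vector to $\varphi_1$ gives a vector $\varphi>0$ for which all four inequalities are strict. The first shows that $A$ is Hurwitz and that $\lambda^T\ge-(\varphi^TC_0+C_1)A^{-1}$.

Put $\hat F_{ij}=F_{ij}-C_iA^{-1}E_j\ge0$ and
$$M=\hat F_{00}\Delta,\qquad c^T=\hat F_{10}\Delta,\qquad b=\hat F_{01},\qquad f_0=\hat F_{11}.$$
Eliminating $\lambda$ and $\varphi_2$ from (2) gives
$$\varphi^T(I-M(\delta))>c(\delta)^T\ \text{ on }[0,1],\qquad f_0+\varphi^Tb<\gamma.\tag{6}$$
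In particular $\rho(M)<1$, and setting $\dot x=0$ in (1) gives (3).

Lemma 1, applied to $\operatorname{diag}(\varphi)(I-M)$, shows that every principal minor of $I-M$ of size $k$ lies in $\mathcal H_k^\circ$. Let $Q=\det(I-M)$ and
$$
\begin{aligned}
P&=fQ=f_0Q+c^T\operatorname{adj}(I-M)\,b,\\
P'&=(\gamma-f)Q=(\gamma-f_0-\varphi^Tb)Q+\big(\varphi^T(I-M)-c^T\big)\operatorname{adj}(I-M)\,b.
\end{aligned}
$$
By (5) and (6), $P'\in\mathcal H_n^\circ$ and $P\in\mathcal H_n$. It remains to show that $P\in\mathcal H_n^\circ$ when $f_0=0$.

Fix $k\in\{0,\dots,n\}$. A path $i_1,\dots,i_\ell$ with $b_{i_1}>0$ contributes to $P$ the product of an element of $\mathcal H^\circ_{n-\ell}$ and the $\ell$ affine factors $M_{i_2i_1},\dots,M_{i_\ell i_{\ell-1}},c_{i_\ell}$. The coefficient of $\delta^k\bar\delta^{n-k}$ is therefore positive if the factors of some path split into two groups: at most $k$ that are positive at $\delta=1$, and at most $n-k$ that are positive at $\delta=0$.

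Since $f(1)>0$, some path $U$ has all its factors positive at $1$. Likewise, some path $V$ has all its factors positive at $0$. We are done if $U$ has at most $k$ vertices or $V$ has at most $n-k$. Otherwise, the first $k+1$ vertices of $U$ meet the last $n-k$ vertices of $V$, because there are only $n$ vertices. Follow $U$ until it first enters this last part of $V$, and then follow $V$. This path has the required property.

**Proof of iii) ⇒ ii).** We start from a birth-death chain, as in [9]. Let $\Pi(\delta)$ be the column-stochastic matrix of the walk on $\{0,\dots,n-1\}$ that moves up with probability $\delta$ and down with probability $\bar\delta$, and stays in place when the move is impossible. Let $e_0$ be the first unit vector and define
$$r_\eta(\delta)=\operatorname{adj}\big((1+\eta)I-\Pi(\delta)\big)e_0,\qquad\eta\ge0.$$
Its entries have degree at most $n-1$ and depend continuously on $\eta$. By (5), $[r_0]_k=\delta^k\bar\delta^{n-1-k}$.

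The vector $((1+\eta)I-\Pi)r_\eta$ is a multiple of $e_0$, and summing its entries shows that the multiple is $\eta\mathbb 1^Tr_\eta$. Hence
$$\Pi_\eta r_\eta=r_\eta,\qquad\text{where }\ \Pi_\eta=\frac{\Pi+\eta e_0\mathbb 1^T}{1+\eta}.$$

Consider the linear map $(p^0,p^1)\mapsto(\bar\delta p^0+\delta p^1)^Tr_\eta$ from $\mathbb R^{2n}$ to the polynomials of degree at most $n$. For $\eta=0$ it is onto, and it sends the positive orthant onto $\mathcal H_n^\circ$. So $P$ and $P'$ still have positive preimages for small $\eta>0$. Fix such an $\eta$, and write
$$P=p^Tr_\eta,\qquad P'=p'^Tr_\eta$$
with $p,p'$ affine and positive on $[0,1]$.

The first row of $\Pi_\eta$ is positive, so
$$M=\Pi_\eta-\kappa e_0(p+p')^T$$
is nonnegative for small $\kappa>0$. We have
$$\mathbb 1^T(I-M)=\kappa(p+p')^T>0,\qquad (I-M)r_\eta=\kappa(P+P')e_0.$$
Thus $\rho(M)<1$, and (3) holds with $f_0=0$, $c=p$ and $b=\kappa\gamma e_0$. Moreover, (6) holds for $\varphi=(t/\kappa)\mathbb 1$ with $t<1$ close to $1$.

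The LFR (4) then satisfies (2) with $\lambda=1+\xi$, $\varphi_1=\varphi$ and $\varphi_2^T=-\lambda E_0-\varphi^TF_{00}-\xi\mathbb 1^T$, for small $\xi>0$. ∎

Let $\operatorname{ord}_c(f)$ be the least $n$ for which these statements hold at some level $\gamma$. Taking $\gamma$ large gives
$$\operatorname{ord}(f)\le\operatorname{ord}_c(f)=\min\{n\ge1:\ f=P/Q\ \text{ with }P,Q\in\mathcal H_n^\circ\}.\tag{7}$$

**Algorithm 1 (Computing the minimal order).** Find the least $n$ for which statement iv) is feasible. Each trial is a linear program with $n-d+1$ variables and $2n+2$ constraints. Feasibility is monotone in $n$, so bisection applies.

### B. Explicit bounds

The next fact is classical [13], [14]. We include the proof because strict positivity is needed.

**Lemma 3.** Let $q$ be a positive quadratic whose nonreal zeros have angle $\theta$. Some polynomial multiple $qR$ lies in $\mathcal H_n^\circ$ if and only if $n>\pi/\theta$. In that case one can take $R\in\mathcal H_{n-2}^\circ$.

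*Proof.* If $n\ge2$, $n\theta\le\pi$, $r>0$ and all $a_k>0$, then $\sum_{k=0}^na_kr^ke^{\mathrm ik\theta}$ has positive imaginary part. This proves necessity.

For sufficiency, rescale $\delta$ and $\bar\delta$ separately so that $q=\delta^2-2\cos\theta\,\delta\bar\delta+\bar\delta^2$. Then $R=\sum_{k=0}^{n-2}\sin\frac{(k+1)\pi}{n}\,\delta^k\bar\delta^{n-2-k}$ satisfies
$$qR=\sin\tfrac\pi n\,(\delta^n+\bar\delta^n)+2\left(\cos\tfrac\pi n-\cos\theta\right)\delta\bar\delta R.\qquad∎$$

**Corollary 1.** Let $f$ be as in Theorem 1 and nonconstant. If $\theta_1\le\theta_2\le\cdots$ are the angles of its zeros and poles, then
$$\max_k\frac{\pi k}{4\theta_k}\le\operatorname{ord}_c(f)\le\sum_k\frac{\pi}{\theta_k}.$$
The two bounds differ by a factor of at most $4(1+\ln 2d)$.

*Proof.* In (7), one of $P,Q$ has at least $k/2$ zeros of angle at most $\theta_k$, and Lemma 2 applies. For the upper bound, multiply $N$ and $D$ by the multipliers that Lemma 3 gives for all their irreducible quadratic factors. A conjugate pair contributes at most $\lfloor\pi/\theta\rfloor+1\le2\pi/\theta$ to the degree, and a real zero or pole contributes $1$. ∎

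**Corollary 2.** Let $d\ge2$ and $0<\varepsilon\le1/2$. Over the polynomials of degree at most $d$ with $\varepsilon\le f\le1$ on $[0,1]$,
$$\frac{d^2}{23\sqrt\varepsilon}\le\max_f\ \operatorname{ord}_c(f)\le\frac{2d^2}{\sqrt\varepsilon}.$$

*Proof.* Put $\delta=\sin^2(u/2)$. A zero of $f$ corresponds to $u=\alpha+\mathrm i\beta$ with $\beta>0$. Since $\delta/\bar\delta=\tan^2(u/2)$, its angle is
$$\theta=2\arctan\frac{\sinh\beta}{|\sin\alpha|}.$$

By the Fejér–Riesz theorem, $f=|h(e^{\mathrm iu})|^2$ for real $u$, where $h$ has degree at most $d$ and all its zeros in the unit disc. In particular $h(e^{\mathrm i\alpha-\beta})=0$. Bernstein's inequality gives $|h'|\le d$ on the disc, so $\sqrt\varepsilon\le|h(e^{\mathrm i\alpha})|\le d\beta$. Therefore
$$\theta\ge2\arctan(\sqrt\varepsilon/d)\ge\frac{\pi\sqrt\varepsilon}{2d},\tag{8}$$
and Corollary 1 gives the upper bound.

For the lower bound, take $f=\varepsilon+(1-\varepsilon)\cos^2(du/2)$, which has degree $d$ in $\delta$. Its $d$ zeros have $\alpha=(2j+1)\pi/d$ and $\sinh(d\beta/2)=\sqrt{\varepsilon/(1-\varepsilon)}$, so $\sinh\beta\le2\sqrt{2\varepsilon}/d$. At least $d/3$ of them have $|\sin\alpha|\ge1/2$, and hence $\theta\le12\sqrt\varepsilon/d$. Lemma 2 gives $\operatorname{ord}_c(f)\ge\pi d^2/(72\sqrt\varepsilon)$. ∎

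### C. Polynomial scalings

A smaller LFR might be combined with scalings of higher degree. If Handelman certificates are used both for the scaling and for the loop inequality, the number of coefficients obeys the same lower bound.

**Proposition 1.** Let $f\not\equiv0$ have a positive LFR (3) of order $n$. Assume that $\varphi(\delta)$ has nonzero entries in $\mathcal H_\nu$ and that $\varphi^T(I-M)$ has entries in $\mathcal H_{\nu+1}$. If $f$ has $k$ zeros outside $[0,1]$ with angle at most $\alpha$, then
$$n(\nu+1)\ge\frac{\pi k}{2\alpha}.$$

*Proof.* Apply Lemma 1 and (5) to $L=\operatorname{diag}(\varphi)(I-M)$. The nonzero polynomial
$$f\det L=f_0\det L+c^T(\operatorname{adj}L)\operatorname{diag}(\varphi)\,b$$
lies in $\mathcal H_{n(\nu+1)}$ and is divisible by the numerator of $f$. Lemma 2 concludes. ∎

## IV. Unrestricted positive LFRs

### A. A construction of logarithmic order

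The first two operations below are the usual ones on nonnegative rational series [15].

**Lemma 4.** The following statements hold:

i) An acyclic interconnection of positive LFRs through nonnegative constant gains is a positive LFR, and the orders add.

ii) If $f<1$ on $[0,1]$, then $\operatorname{ord}(1/(1-f))\le\operatorname{ord}(f)$.

iii) If $q$ is a polynomial that is positive on $[0,1]$, then $\operatorname{ord}(1/q)\le\deg q$.

iv) If $\ell=\alpha\delta+\beta\bar\delta$ with $\alpha,\beta>0$, then $\operatorname{ord}(f(\alpha\delta/\ell))\le\operatorname{ord}(f)$.

*Proof.* In i), the loop matrix is block triangular, affine and nonnegative.

In ii), unit feedback gives the loop matrix $\tilde M=M+bc^T/(1-f_0)$. For $t\in[0,1]$,
$$\det(I-t\tilde M)=\det(I-tM)\left(1-\frac{t\,c^T(I-tM)^{-1}b}{1-f_0}\right)>0,$$
so $\rho(\tilde M)<1$ by the Perron–Frobenius theorem.

In iii), $1-q/K\in\mathcal H^\circ_{\deg q}$ for large $K$. Apply (7) and ii).

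In iv), scale $\ell$ so that $\ell\le1$. Replace $M$ by $(1-\ell)I+\ell M(\alpha\delta/\ell)$ and $c$ by $\ell c(\alpha\delta/\ell)$. Both are affine and nonnegative, and the spectral radius stays below $1$. ∎

By iii), a pole costs one loop signal wherever it lies. The construction uses such poles to produce zeros. An unwanted pole is cancelled at the price of a new one twice as far from the interval, and this is repeated until the pole is far away.

**Theorem 2.** Let $f=N/D$, in lowest terms, be finite on $[0,1]$ and positive on $(0,1)$. Then
$$\operatorname{ord}(f)\le\deg D+\sum_{N(\zeta)=0}\left(22+14\log_2\frac{\pi}{\theta(\zeta)}\right).$$

*Proof.* Factor $N$ and use Lemma 4. An affine factor has order $1$. A quadratic factor with angle $\theta>\pi/2$ lies in $\mathcal H_2^\circ$ and has order at most $2$. It remains to show that a quadratic with angle $\theta\le\pi/2$ has order at most $44+28\log_2(\pi/\theta)$.

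Put $s=2\delta-1$. The quadratic
$$(s-r)^2+r^2=(1-2r+2r^2)\delta^2+(4r^2-2)\delta\bar\delta+(1+2r+2r^2)\bar\delta^2\tag{9}$$
has angle $\theta$ for some $r\in(0,1/\sqrt2]$, given by $\sin\theta=2r/\sqrt{1+4r^4}$. In particular $1/r\le\pi/\theta$. Quadratics with the same angle differ by rescaling $\delta$ and $\bar\delta$. By Lemma 4 iv), and at the cost of two affine factors, it suffices to treat (9).

Define
$$r_j=2^jr,\qquad Z_j=(s-r_j)^2+r_j^2,\qquad\zeta_j=(1+\mathrm i)r_j,\qquad J=\lceil\log_2(1/r)\rceil.$$
Starting from $g_0=1/Z_0$, we construct real rational functions $g_j$ of $s$ that vanish at infinity and whose only possible poles are $\zeta_j$ and $\bar\zeta_j$, of order at most $7$. The step is
$$g_{j+1}=g_j+T_j,\qquad T_j=\sum_{k=1}^7\sum_{l=0}^7a_{jkl}\,Z_j^{-k}Z_{j+1}^{-l},\qquad a_{jkl}\ge0.$$

To choose the coefficients, note that $Z_{j+1}(\zeta_j)=(4-2\mathrm i)r_j^2$. The numbers $Z_{j+1}(\zeta_j)^{-l}$, $0\le l\le7$, have arguments $l\arctan\frac12$. Since $7\arctan\frac12>\pi$, their nonnegative combinations fill $\mathbb C$. Taking $k=7,6,\dots,1$ in turn, we can therefore choose $a_{jkl}\ge0$ to cancel the coefficient of $(s-\zeta_j)^{-k}$. The pole at $\bar\zeta_j$ cancels by conjugation, so $g_{j+1}$ has the required form.

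The function $T_j$ is realized by a chain of seven copies of $1/Z_j$, whose outputs feed a chain of seven copies of $1/Z_{j+1}$. Hence $\operatorname{ord}(T_j)\le28$.

Since $r_J\ge1$, (9) shows that $Z_J\in\mathcal H_2^\circ$. For large $K$, the function $K-g_J$ is then a ratio of two elements of $\mathcal H_{14}^\circ$, and its order is at most $14$ by (7). Consequently
$$K-\frac1{Z_0}=(K-g_J)+\sum_{j<J}T_j$$
has order at most $28J+14$. Dividing by $K$ and applying Lemma 4 ii) gives the same bound for $KZ_0$. Finally, $28J+16\le44+28\log_2(\pi/\theta)$. ∎

By (8), every polynomial in Corollary 2 satisfies $\operatorname{ord}(f)\le d\,(22+14\log_2(2d/\sqrt\varepsilon))$.

**Remark 1.** Theorem 2 applies entry by entry to a multivariable system, after a constant is added to the diagonal of its state matrix. Its hypothesis on $(0,1)$ is necessary unless $f\equiv0$, because the Neumann series of (3) is a nonnegative combination of products $\delta^k\bar\delta^l$. In particular, the positive system $\Sigma_f$ with $f=(2\delta-1)^2$ has no positive LFR in the sense of Definition 1.

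### B. A lower bound

Lemma 1 is no longer available, since $\det(I-M)$ may have zeros very close to the interval. We work instead on a circle that is far from the zeros of all leading principal minors.

**Theorem 3.** For $0<\varepsilon<1$, the function $f_\varepsilon=(2\delta-1)^2+\varepsilon$ satisfies
$$\operatorname{ord}(f_\varepsilon)\ge\tfrac14\big(\ln(1/\varepsilon)\big)^{1/3}.$$

*Proof.* Take a representation (3) of order $n\ge1$, written in the variable $s=2\delta-1$. Gaussian elimination gives
$$W^{(0)}=\begin{bmatrix}M&b\\c^T&f_0\end{bmatrix},\qquad W^{(k)}_{ij}=W^{(k-1)}_{ij}+\frac{W^{(k-1)}_{ik}W^{(k-1)}_{kj}}{1-W^{(k-1)}_{kk}}\quad(i,j>k),\tag{10}$$
and $W^{(n)}_{n+1,n+1}=f_\varepsilon$. The $k$th pivot is $1-W^{(k-1)}_{kk}=D_k/D_{k-1}$, where $D_k$ is the $k$th leading principal minor of $I-M$ and $D_0=1$. These minors are positive on $[-1,1]$.

**Choice of a circle.** Put $\tau_k=42^{k-n}/8$ and $\eta=\tau_0/(4n)$. The $D_k$ have at most $n^2$ zeros in total. So one of the annuli $\eta^{2j+2}<|s|<\eta^{2j}$, $0\le j\le n^2$, contains none of them. For this $j$, let $r=\eta^{2j+1}$ and $\sigma=s/r$.

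For a Laurent series $g=\sum_m g_m\sigma^m$ on $|\sigma|=1$, write $\|g\|=\sum_m|g_m|$ and $g^-=\sum_{m<0}g_m\sigma^m$. The norm is submultiplicative, and
$$\|(gh)^-\|\le\|g^-\|\,\|h\|+\|g\|\,\|h^-\|.\tag{11}$$

Each pivot is a real monomial times at most $2n$ factors $(1-w\sigma^{\pm1})^{\pm1}$ with $|w|\le\eta$. Therefore
$$D_k/D_{k-1}=\kappa\sigma^m(1+u),\qquad\|u\|\le(1-\eta)^{-2n}-1\le\tau_0,\tag{12}$$
where $u$ has real coefficients. Positivity at $\sigma=\pm1$ shows that $\kappa>0$ and that $m$ is even.

**A family of cones.** Let $\mathcal K(\tau)$ be the set of real Laurent series $g=a+e$ of finite norm such that
$$a=\sum_{l\ge0}a_l\sigma^{-2l},\quad a_l\ge0,\qquad\|e\|\le\tau\|a\|,\qquad\|e^-\|\le\tau\|a^-\|.$$
This set is closed under addition. An entry of $W^{(0)}$ has the form $\alpha+\beta r\sigma$ with $|\beta|\le\alpha$, so it lies in $\mathcal K(\tau_0)$.

For $\tau\le1$, a product of two elements $a+e$ and $a'+e'$ of $\mathcal K(\tau)$ lies in $\mathcal K(6\tau)$. Indeed, its difference from $aa'$ has norm at most $3\tau\|aa'\|$. By (11), the negative-index part of this difference has norm at most
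$$3\tau\big(\|a^-\|\,\|a'\|+\|a\|\,\|a'^-\|\big)\le6\tau\|(aa')^-\|.$$

**Inversion of a pivot.** Let $\tau_0\le\tau\le1/8$, let $g=a+e\in\mathcal K(\tau)$, and assume that $1-g$ has the form (12). We claim that $h=1/(1-g)$ lies in $\mathcal K(7\tau)$. Note that $\|a^-\|/2\le\|g^-\|\le2\|a^-\|$.

- If $m<0$, then $g_m\le-\kappa(1-\tau)$ and $\|g^-\|\le\kappa(1+\tau)$. But also $g_m\ge-\|e^-\|\ge-2\tau\kappa(1+\tau)$, a contradiction.
- If $m>0$, then $h=\kappa^{-1}\sigma^{-m}(1+v)$ with $\|v\|\le2\tau$, so $h\in\mathcal K(2\tau)$.
- If $m=0$, then $h=\kappa^{-1}\sum_{l\ge0}(-u)^l$ and $g^-=-\kappa u^-$. By (11), $\|(u^l)^-\|\le l\tau^{l-1}\|u^-\|$, whence
$$\|h^--\kappa^{-2}g^-\|\le3\tau\kappa^{-2}\|g^-\|.$$
Put $\tilde a=\kappa^{-1}+\kappa^{-2}a^-$. Then $\|(h-\tilde a)^-\|\le7\tau\|\tilde a^-\|$ and $\|h-\tilde a\|\le4\tau/\kappa\le4\tau\|\tilde a\|$.

This proves the claim.

**End of the proof.** By (10) and induction, the entries of $W^{(k)}$ lie in $\mathcal K(\tau_k)$. Hence $f_\varepsilon=\varepsilon+r^2\sigma^2$ lies in $\mathcal K(1/8)$. Its coefficient of $\sigma^2$ belongs to $e$, so
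$$r^2\le\|e\|\le\|f_\varepsilon\|/7=(\varepsilon+r^2)/7.$$
Thus $\varepsilon\ge r^2\ge\eta^{4n^2+2}$. Since $\ln(1/\eta)\le8n$, we get $\ln(1/\varepsilon)\le48n^3$. ∎

## V. Examples

### A. A quadratic gain with a small minimum

The zeros of $f_\varepsilon$ have angle $\theta=2\arctan\sqrt\varepsilon$. By (7) and Lemma 3,
$$\operatorname{ord}_c(f_\varepsilon)=\left\lfloor\frac{\pi}{2\arctan\sqrt\varepsilon}\right\rfloor+1.$$
On every smaller positive LFR with this static gain, the test (2) is infeasible for all $\gamma$, although the true gain is $1+\varepsilon$.

| $\varepsilon$ | Exact order with constant scalings | Upper bound of Theorem 2 |
|---|---|---|
| $10^{-6}$ | 1,571 | 341 |
| $10^{-8}$ | 15,708 | 434 |
| $10^{-12}$ | 1,570,797 | 620 |

On the representations of Theorem 2, a scaling as in Proposition 1 must have $\nu=\Omega(\varepsilon^{-1/2}/\log(1/\varepsilon))$.

If negative nominal coefficients are allowed, two loop signals suffice, since $f_\varepsilon=1+\varepsilon-4\delta+4\delta^2$. That representation loses the static-gain property. Inserting the same positive delay in both blocks leaves the static gain of this map unchanged, but raises its $L_1$-gain to $(2\delta+1)^2+\varepsilon$.

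### B. Best accuracy of constant scalings

Let $f=1+4\delta(1-\delta)$, whose worst-case value is $2$. For $\gamma>2$ we have $\gamma-f=(2\delta-1)^2+\gamma-2$, and $f\in\mathcal H_2^\circ$. By Theorem 1 and Lemma 3, some positive LFR of order $n\ge2$ with static gain $f$ satisfies (2) if and only if
$$\gamma>2+\tan^2\frac{\pi}{2n}.$$
Enlarging the positive LFR thus makes constant scalings arbitrarily accurate for this gain, but no finite order makes them exact.

## VI. Conclusion

For a strictly positive scalar gain depending on one parameter, the order of positive LFR needed by the constant-scaling test of [1] has been characterized exactly. It depends on the angles of the complex zeros and poles, and it is unbounded already for quadratics. Pole cancellations give exponentially smaller positive LFRs, on which that test fails at every level. For unrestricted representations of $f_\varepsilon$, the exact growth between $(\log(1/\varepsilon))^{1/3}$ and $\log(1/\varepsilon)$ remains open. The lower bounds extend to several parameters by restriction to a segment, but the constructions have been given for one parameter only.

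## References

[1] C. Briat, "Robust stability and stabilization of uncertain linear positive systems via Integral Linear Constraints: $L_1$- and $L_\infty$-gains characterization," *Int. J. Robust Nonlinear Control*, vol. 23, 2013. Numbering follows arXiv:1204.3554.

[2] Y. Ebihara, D. Peaucelle and D. Arzelier, "$L_1$ gain analysis of linear positive systems and its application," *Proc. IEEE CDC-ECC*, 2011.

[3] M. Colombino and R. S. Smith, "A convex characterization of robust stability for positive and positively dominated linear systems," *IEEE Trans. Automat. Control*, vol. 61, 2016.

[4] S. Z. Khong, C. Briat and A. Rantzer, "Positive systems analysis via integral linear constraints," arXiv:1508.06316, 2015.

[5] L. Benvenuti and L. Farina, "A tutorial on the positive realization problem," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[6] H. Taghavian and J. Sjölund, "Minimal positive Markov realizations," arXiv:2502.21102, 2025.

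[7] Z. Liu, "The complexity of minimal positive realization," arXiv:2610.27962, 2026.

[8] E. Mossel and Y. Peres, "New coins from old: computing with unknown bias," *Combinatorica*, vol. 25, 2005.

[9] G. Morina, K. Łatuszyński, P. Nayar and A. Wendland, "From the Bernoulli factory to a dice enterprise via perfect sampling of Markov chains," *Ann. Appl. Probab.*, vol. 32, 2022.

[10] R. Paes Leme and J. Schneider, "Note on finite-automata Bernoulli factories for rational functions," arXiv:2606.29595, 2026.

[11] S. Chaiken, "A combinatorial proof of the all minors matrix tree theorem," *SIAM J. Algebraic Discrete Methods*, vol. 3, 1982.

[12] A. Eremenko and A. Fryntov, "Remarks on the Obrechkoff inequality," *Proc. Amer. Math. Soc.*, vol. 144, 2016.

[13] D. R. Curtiss, "Recent extensions of Descartes' rule of signs," *Ann. of Math.*, vol. 19, 1918.

[14] H. Hong and B. Riggs, "Optimality of Curtiss bound on Poincaré multiplier for positive univariate polynomials," arXiv:2301.00331, 2023.

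[15] J. Berstel and C. Reutenauer, *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.
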